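\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\II}{\mathbb{I}}
\newcommand{\toP}{\stackrel{\Prob}{\to}}
\newcommand{\toD}{\xrightarrow{\mathcal{D}[0,1]}}
\renewcommand{\theta}{\vartheta}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Exact Moment, Mixing and Growth Conditions for\\
Regression-Based Break-Point Tests in Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted regression process of Pretorius and Roodt is used to detect a common
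break in $N$ panels of length $T$. It is known to have a Gaussian null limit if
$N=o(T^2)$ and the errors mix quickly and have more than four moments, or more
than eight when the scale is estimated. We determine exactly when this limit
holds. For every tail index, polynomial mixing rate in the short-memory range and
sequence of regression weights, an explicit condition on $N$ and $T$ is shown to be
necessary and sufficient. For i.i.d.\ errors, the limit holds on the whole range
considered previously if and only if the errors have a weak third moment.
Estimating the scale requires no further assumption. We also show that an
intercept in the regression removes the restriction $N=o(T^2)$ without a
bandwidth, and we find the exact growth condition of the resulting process. Under
the original assumptions it allows $N=O(T^8)$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that $N$ panels are observed at $T$ time points and that
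\begin{equation}\label{eq:model}
  Y_{i,t}=\mu_i+\delta_i\II(t>\lfloor\theta T\rfloor)+e_{i,t},
  \qquad i=1,\dots,N,\quad t=1,\dots,T,
\end{equation}
with centered errors $e_{i,t}$ and an unknown $\theta\in(0,1)$. The null hypothesis
$H_0$ states that every $\delta_i$ is zero. Write
\[
  s_T=\frac{\lfloor Ts\rfloor}{T},\qquad m(s)=s(1-s),\qquad m_k=m(k/T),\qquad
  g(s,t)=(s\wedge t)(1-s\vee t),
\]
and define the CUSUM processes and the average of their squares by
\[
  Z_i(s)=\frac1{\sqrt T}\sum_{t=1}^{\lfloor Ts\rfloor}(Y_{i,t}-\bar Y_i),
  \qquad z(s)=\frac1N\sum_{i=1}^N Z_i^2(s),
\]
where $\bar Y_i$ is the mean of panel $i$. Under $H_0$, $\E z(s)$ is close to a
multiple of $m(s)$. \citet{pr2025} estimate this multiple by regressing $z(k/T)$ on
$m_k$, $1\le k<T$, with weights $w_k\ge0$ that may depend on $T$ and are not all
zero. Their estimator and test process can be written as
\begin{equation}\label{eq:V}
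  \hat\sigma^2=\sum_{k=1}^{T-1}\pi_k\frac{z(k/T)}{m_k},\qquad
  \hat V(s)=\sqrt N\left(z(s)-\hat\sigma^2m(s_T)\right),\qquad
  \pi_k=\frac{w_km_k^2}{\sum_l w_lm_l^2}.
\end{equation}
Their main result, Theorem~1 of that paper, gives a Gaussian limit for $\hat V$ under
$H_0$ when the panels are independent and
\begin{equation}\label{eq:PR}
  \frac{\sqrt N}{T}\to0,\qquad
  \eta_T:=\sum_{k=1}^{T-1}\frac{\pi_k}{m_k}=o\left(\frac T{\sqrt N}\right).
\end{equation}
It requires more than four moments and mixing coefficients that decay faster than
$k^{-5}$. Their feasible test, in which the scale of the limit is estimated, requires
more than eight moments, decay faster than $k^{-7}$ and a further condition on the
weights.

Four moments look indispensable, since $\hat V(s)$ in general has infinite variance
without them. We show that they are not, and we replace these sufficient conditions
by a necessary and sufficient one. If the errors have tails of order $x^{-p}$ and
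mixing coefficients of order $k^{-a}$, the relevant number of moments is
$r=p(a+1)/(p+a)$. For $r\ge3$, condition \eqref{eq:PR} is exactly what is needed,
whatever the weights. For $2<r<3$ and the usual weights, the exact condition is
$N=o(T^{(2r-4)/(4-r)})$, and we also find it for arbitrary weights. The feasible test
is valid under the same conditions. For $r>3$, the obstruction at $N\asymp T^2$ is a
bias which an intercept in the regression absorbs. We determine exactly how much
further $N$ may then grow.

Limit theory for $z$ goes back to \citet{hh2012}, who standardize each panel by a
kernel estimator of its long-run variance. \citet{hlrz2022} introduced the case of
\eqref{eq:V} in which $\pi$ is a point mass, and showed that no relation between $N$
and $T$ is needed for it under their assumptions if the errors are serially
uncorrelated. \citet{df2016} avoid moment conditions by applying a bounded
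transformation to the data. They assume $N/T\to0$, and eight moments when no
transformation is applied. They also noticed in simulations that the size of the
untransformed test hardly changes under $t_3$ errors, a case that their theory does
not cover. For $\hat V$, Theorem~\ref{thm:iid} below identifies $t_3$ as the
borderline case.

Other statistics deal with the bias caused by serial dependence by estimating
autocovariances \citep{li2019} or by omitting products of nearby observations
\citep{wzvs2022}. Recently, \citet{wzlf2026} combined the first approach with
sub-Gaussian tails and stretched exponential decay of dependence. Under these
stronger assumptions they allow cross-sectional dependence and superpolynomial
growth of $N$. For heavy tails, \citet{lcwy2023} derive minimax detection rates by
median-of-means tests, also with fewer than four moments. Their results are error
bounds rather than limit laws. We know of no earlier Gaussian limit theorem for
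the process $z$ with fewer than four moments, and of no exact trade-off between
tails, mixing and the growth of $N$.

Two ingredients of our proofs are borrowed. The exponent $r$ comes from the
Fuk--Nagaev inequality of \citet{rio2017}. The process used to prove necessity is a
signed, discrete version of the infinite source Poisson model, for which
\citet{mrrs2002} showed that the type of limit depends on the growth of the number
of sources. Rare long excursions were also used by \citet{dmr1994} to show that
mixing conditions for the central limit theorem are sharp.

Section~\ref{sec:theory} contains the results for $\hat V$ under the null hypothesis
and under the alternative, and treats the estimation of the scale.
Section~\ref{sec:intercept} concerns the regression with an intercept, and
Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Theoretical results}\label{sec:theory}

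Limits are taken along a sequence of pairs $(N,T)$ with $\min(N,T)\to\infty$, and the
law of the errors may change along this sequence. Let
\[
  \alpha_i(k)=\sup\left\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|:
  A\in\sigma(e_{i,t},t\le0),\ B\in\sigma(e_{i,t},t\ge k)\right\}.
\]
Fix real numbers $p>2$ and $a>p/(p-2)$. We assume that the following hold for some
$K$ not depending on $i$, $N$ or $T$.
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item\label{A1} The sequences $\{e_{i,t},t\in\mathbb Z\}$, $1\le i\le N$, are
  independent. Each is strictly stationary and centered, and
  $\Prob(|e_{i,0}|>x)\le Kx^{-p}$ for $x>0$.
\item\label{A2} $\alpha_i(k)\le Kk^{-a}$ for $k\ge1$.
\item\label{A3} $\bar\kappa_N^2:=N^{-1}\sum_i\sigma_i^4\ge1/K$, where
  $\sigma_i^2=\sum_{h\in\mathbb Z}\Cov(e_{i,0},e_{i,h})$.
\end{enumerate}
Mixing is thus imposed on each panel separately, and not on the vector of all
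panels. The results involve three exponents,
\begin{equation}\label{eq:exponents}
  b=a\left(1-\frac2p\right),\qquad r=\frac{p(a+1)}{p+a},\qquad
  \gamma=\min\left\{2(b-1),\ \frac{2r-4}{(4-r)_+}\right\},
\end{equation}
where the last fraction is infinite if $r\ge4$. The autocovariances are $O(h^{-b})$,
and the restriction on $a$ says that $b>1$. Direct calculation gives
\begin{equation}\label{eq:relations}
  b-1=\left(1+\frac ap\right)(r-2),\qquad
  q\le r\iff a\left(1-\frac qp\right)\ge q-1 .
\end{equation}
We have $2<r<p$. If $r\le3$ then $\gamma=(2r-4)/(4-r)\le2$, and if $r>3$ then
$\gamma>2$.

\subsection{Behavior under the null hypothesis}

Like \citet{pr2025}, we consider weights for which the limits
\[
  D=\lim\sum_{k,l}\pi_k\pi_l\frac{g^2(k/T,l/T)}{m_km_l},\qquad
  h(s)=\lim\sum_k\pi_k\frac{g^2(s_T,k/T)}{m_k}
\]
exist. Let $G$ be the continuous centered Gaussian process with covariance
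\[
  2\left\{g^2(s,t)-h(s)m(t)-h(t)m(s)+Dm(s)m(t)\right\}.
\]

Whether $\hat V$ converges depends on two functionals of the weights. Put
$n_k=k\wedge(T-k)$ and, for $j\ge0$ and $n\ge1$,
\[
  I_j=\{t\in\mathbb N:2^{j-1}<t\le2^j\},\qquad
  \omega_j=\sum_{k:\,n_k\in I_j}\pi_k,\qquad
  \beta(n)=\frac1n\sum_{h=1}^nh^{1-b}.
\]
The two functionals are
\[
  B_T=\sum_{k=1}^{T-1}\pi_k\beta(n_k),\qquad
  L_T(q)=\sum_{j\ge0}\omega_j^{q/2}\,2^{j(1-q/2)} .
\]
The first measures the bias due to serial dependence. The second measures the chance
that a run of large errors makes one panel dominate the others.

One error process turns out to be least favorable for all $N$, $T$ and weights. Let
$J_{u,\ell}$, $u\in\mathbb Z$, $\ell\ge1$, be independent, equal to $1$ and to $-1$ with
probability $\frac12\ell^{-a-2}$ each, and zero otherwise. Define
\begin{equation}\label{eq:burst}
  e^\circ_t=\sum_{\ell\ge1}\sum_{u\in\mathbb Z}J_{u,\ell}\,\ell^{a/p}\,\II(u\le t<u+\ell).
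\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $q=r\wedge3$. For any sequence of $(N,T)$ and of weights, the following
statements are equivalent under $H_0$.
\begin{enumerate}[label=(\roman*)]
\item $\sqrt N\,B_T\to0$ and $N^{1-q/4}L_T(q)\to0$.
\item $\hat V/\bar\kappa_N\toD G$ for all errors satisfying \ref{A1}--\ref{A3}.
\item $\hat V/\bar\kappa_N\toD G$ when the error sequences are independent copies of
  $e^\circ$.
\end{enumerate}
\end{theorem}

Condition (i) simplifies in two cases.

\begin{corollary}\label{cor:three}
Suppose that $r\ge3$, that is, $p>3$ and $a\ge2p/(p-3)$. Then the statements of
Theorem~\ref{thm:main} hold if and only if \eqref{eq:PR} does.
\end{corollary}

This covers geometrically mixing errors with a moment of any order above three, and
bounded errors with any $a>2$.

\begin{corollary}\label{cor:weights}
For ordinary least squares ($w_k=1$) and for the weights
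$w_k=\II(k=\lfloor\tau T\rfloor)$, $\tau\in(0,1)$, the statements of
Theorem~\ref{thm:main} hold if and only if $N=o(T^{\gamma\wedge2})$. For
$w_k=m_k^{-2}$, they hold if and only if $N=o(T^\gamma)$ in the case $r<3$, and if and
only if $N=o(T^2/\log^2T)$ in the case $r\ge3$.
\end{corollary}

For example, if $N$ is proportional to $T$, the exact requirement for these weights is
$r>8/3$. For i.i.d.\ errors the threshold of three moments is sharp for each
individual distribution, and not only in the worst case.

\begin{theorem}\label{thm:iid}
Let the $e_{i,t}$ be i.i.d.\ with a fixed law having mean zero and finite positive
variance. Under $H_0$, $\hat V/\bar\kappa_N\toD G$ for all sequences of $(N,T)$ and of
weights satisfying \eqref{eq:PR} if and only if
\[
  \sup_{x>0}x^3\Prob(|e_{1,1}|>x)<\infty .
\]
If this fails, there is a sequence with $N=o(T^2)$ along which convergence fails for
every choice of weights.
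\end{theorem}

\begin{remark}\label{rem:compare}
\citet{pr2025} assume a moment of order $\nu+\Delta$, with $\nu>4$ and $\Delta>0$, and
$\sum_k(k+1)^{\rho-2}\alpha(k)^{\Delta/(\rho+\Delta)}<\infty$ for an even integer
$\rho\ge\nu$. Here $\alpha\ge\max_i\alpha_i$ is the mixing coefficient of the vector of
panels, and we read the bounds as uniform in $i$ and $N$. As $\alpha$ is
nonincreasing, \ref{A1} and \ref{A2} follow with $p=\nu+\Delta$ and
$a=(\rho-1)(\rho+\Delta)/\Delta$. Then $a(1-\nu/p)\ge\rho-1\ge\max(5,\nu-1)$, so that
\[
  r\ge\nu>4,\qquad b>5,\qquad\gamma>8 .
\]
Their lower bound on the $\sigma_i^2$ gives \ref{A3}. Their Theorem~1 is therefore
contained in the sufficiency part of Corollary~\ref{cor:three}.
\end{remark}

\subsection{Behavior under the alternative}

Heavy tails and slow mixing do not affect the local power. Put
\[
  d_T=\frac T{\sqrt N}\sum_{i=1}^N\delta_i^2,\qquad
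  \Phi(s)=g^2(s,\theta)-h(\theta)m(s).
\]
The function $\Phi$ is not differentiable at $\theta$, so it is not identically zero.

\begin{theorem}\label{thm:alt}
Assume \ref{A1}--\ref{A3} and condition (i) of Theorem~\ref{thm:main}. If
$d_T/\bar\kappa_N\to d<\infty$, then $\hat V/\bar\kappa_N\toD G+d\Phi$. If
$d_T\to\infty$, then $\sup_s|\hat V(s)/d_T-\Phi(s)|\toP0$.
\end{theorem}

\subsection{Estimation of the scale}

The estimator of $\bar\kappa_N^2$ proposed by \citet{pr2025} is
\[
  \hat\kappa^2=\frac1{3N}\sum_{i=1}^N\sum_{k=1}^{T-1}\ddot\pi_k\frac{Z_i^4(k/T)}{m_k^2},
  \qquad\ddot\pi_k=\frac{w_km_k^4}{\sum_lw_lm_l^4}.
\]
Under our assumptions its expectation may be infinite. It is nevertheless consistent,
with no additional condition on the errors or the weights.

\begin{theorem}\label{thm:kappa}
Assume \ref{A1}--\ref{A3} and condition (i) of Theorem~\ref{thm:main}. Under $H_0$,
$\hat\kappa/\bar\kappa_N\toP1$ and hence $\hat V/\hat\kappa\toD G$. Under alternatives
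with $\max_i\delta_i^2=o(\sum_i\delta_i^2)$, we have
$\hat\kappa=\bar\kappa_N+o_{\Prob}(1+d_T)$. For such alternatives, $\hat V/\hat\kappa$
has the local limit in Theorem~\ref{thm:alt}, and
$\sup_s|\hat V(s)|/\hat\kappa\toP\infty$ if $d_T\to\infty$.
\end{theorem}

\section{Regression with an intercept}\label{sec:intercept}

By Corollary~\ref{cor:three}, no choice of nonnegative weights takes $\hat V$ beyond
$N=o(T^2)$, however large $p$ and $a$ are, since $\eta_T\ge4$. The cause is a term of
order $1/T$ in $\E z(s)$. Away from the endpoints this term is a multiple of $1-m(s)$;
see \eqref{eq:expansion}. It can therefore be cancelled without estimating any
autocovariance, in the spirit of the split-panel jackknife of \citet{dj2015}.

Fix $\tau_0\in(0,1/2)$ and let $\mathcal T=[\tau_0,1-\tau_0]$. Let $\tilde c$ and
$\tilde\sigma^2$ be the intercept and slope in the ordinary least squares regression of
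$z(k/T)$ on $m_k$ over $k/T\in\mathcal T$. Define
\[
  \tilde V(s)=\sqrt N\left(z(s)-\tilde c-\tilde\sigma^2m(s_T)\right),\qquad s\in\mathcal T .
\]
Let $U$ be the continuous centered Gaussian process with covariance $2g^2(s,t)$. Let
$\Pi$ be the orthogonal projection of $L^2(\mathcal T)$ onto the span of $1$ and $m$,
and put $\tilde G=U-\Pi U$. The law of $\tilde G$ depends only on $\tau_0$.

\begin{theorem}\label{thm:intercept}
The following statements are equivalent under $H_0$.
\begin{enumerate}[label=(\roman*)]
\item $N=o(T^\gamma)$.
\item $\tilde V/\bar\kappa_N$ converges weakly to $\tilde G$ in $\mathcal D(\mathcal T)$
  for all errors satisfying \ref{A1}--\ref{A3}.
\item This convergence holds when the error sequences are independent copies of
  $e^\circ$.
\end{enumerate}
Under (i) and \ref{A1}--\ref{A3}, the conclusions of Theorems~\ref{thm:alt} and
\ref{thm:kappa} hold on $\mathcal T$ with $\tilde V$, $\tilde G$ and
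$\tilde\Phi=g^2(\cdot,\theta)-\Pi g^2(\cdot,\theta)$ in place of $\hat V$, $G$ and $\Phi$,
where $\hat\kappa$ is computed with $w_k=1$. Moreover, $\tilde\Phi\not\equiv0$ for every
$\theta\in(0,1)$.
\end{theorem}

Compared with ordinary least squares in Corollary~\ref{cor:weights}, the intercept
enlarges the admissible range of $N$ exactly when $r>3$. By Remark~\ref{rem:compare},
the assumptions of \citet{pr2025} allow $N=O(T^8)$. For geometrically mixing errors
with bounded fourth moments, $N$ may be any power of $T$.

\section{Conclusion}\label{sec:conclusion}

We have characterized the combinations of tail index, mixing rate, regression weights
and panel dimensions for which the weighted regression process has its Gaussian null
limit. Three effective moments suffice on the whole range \eqref{eq:PR}, also for the
feasible test, and fewer do not give the limit of $\hat V$ on that range. With more
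than three, an intercept extends the range to $N=o(T^\gamma)$ with $\gamma>2$.

The necessity statements concern the processes normalized by $\bar\kappa_N$. We have
not determined the size of the feasible tests outside the admissible range, nor
studied their finite-sample accuracy. Exact conditions under cross-sectional
dependence are also left open.

\section*{Appendix}

Constants $c,C>0$ may change from line to line and do not depend on $i$, $N$ or $T$.
Unless stated otherwise, $H_0$ and \ref{A1}--\ref{A3} hold and $y=\sqrt N$. We write
$\|\cdot\|$ for the supremum norm. When a single panel is considered we drop the index
$i$ and put
\[
  S_n=\sum_{t=1}^ne_t,\qquad S_n^*=\max_{k\le n}|S_k|,\qquad
  \chi_k=\frac{Z(k/T)}{\sqrt{m_k}},\qquad H=\sum_k\pi_k\chi_k^2 .
\]
Thus $\hat V(k/T)/m_k=N^{-1/2}\sum_i(\chi_{i,k}^2-H_i)$. In the lemmas, $q$ is any number
with
\[
  2<q<4,\qquad q\le r,
\]
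and we write $L_T=L_T(q)$ and $\Lambda_T=y^{2-q/2}L_T=N^{1-q/4}L_T$.

\subsection*{Known results}

Besides Rosenthal's inequality for independent variables, we use the following.
\begin{enumerate}[label=(K\arabic*),leftmargin=*]
\item\label{K1} \citep{rio1993}. Let $Q_X(u)=\inf\{x\ge0:\Prob(|X|>x)\le u\}$. If $\alpha$
  is the strong mixing coefficient between $X$ and $Y$, then
  $|\Cov(X,Y)|\le2\int_0^{2\alpha}Q_XQ_Y$. In particular,
  $|\Cov(e_0,e_h)|\le Ch^{-b}$ for $h\ge1$, and $\sigma_i^2\le C$.
\item\label{K2} \citep[Theorem~6.2, applied to polynomial tails and mixing rates]{rio2017}.
  Under \ref{A1} and \ref{A2}, $\Prob(S_n^*>x)\le C\{(1+x^2/n)^{-3}+nx^{-r}\}$ for $x>0$.
  For independent errors the same holds with $p$ in place of $r$. Consequently,
  \begin{equation}\label{eq:FN}
    \Prob(S_n^{*2}/n>x)\le C\left(x^{-3}+n^{1-q/2}x^{-q/2}\right),\qquad x>0,
  \end{equation}
  and $\E|S_n|^{q'}\le Cn^{q'/2}$ for $2<q'<q$.
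\item\label{K3} \citep[a special case of Theorem~2.11.9]{vw1996}. For each $(N,T)$, let
  $F_1,\dots,F_N$ be independent processes on $[0,1]$ with $\|F_i\|\le1$. Suppose that
  $\sum_i\Prob(\|F_i\|>\epsilon)\to0$ for all $\epsilon>0$, and that
  $\sup_{|s-t|<\epsilon_T}\sum_i\E(F_i(s)-F_i(t))^2\to0$ whenever $\epsilon_T\to0$.
  Suppose also that, for each $(N,T)$ and $\epsilon\in(0,1)$, $[0,1]$ can be partitioned
  into at most $C\epsilon^{-4}$ sets $A$ with
  $\sum_i\E\sup_{s,t\in A}(F_i(s)-F_i(t))^2\le\epsilon^2$. Then $\sum_i(F_i-\E F_i)$ is
  asymptotically tight in $\ell^\infty[0,1]$.
\item\label{K4} \citep[Theorem~5.15]{kallenberg2002}. Let $X_1,\dots,X_N$ be independent
  copies of a variable $X$ whose law may depend on $(N,T)$, with $\E|X|\le C$. If
  $N^{-1/2}\sum_iX_i$ has a centered, possibly degenerate, normal limit, then
  $N\Prob(|X|>\epsilon y)\to0$ for all $\epsilon>0$ and $y\E[X\II(|X|\le y)]\to0$.
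\item\label{K5} \citep[Theorem~1]{moricz1976}. Let $q'>2$. If every sum of $n$ consecutive
  terms of a sequence has absolute moment of order $q'$ at most $An^{q'/2}$, then the
  largest of its first $T$ absolute partial sums has moment of order $q'$ at most
  $CAT^{q'/2}$.
\end{enumerate}

\subsection*{Auxiliary results}

H\"older's inequality gives, for $n\ge1$,
\begin{equation}\label{eq:holder}
  \sum_{j:\,2^j\le n}\omega_j\le L_T^{2/q}(2n)^{1-2/q},
  \qquad\text{and in particular}\qquad L_T\ge(2T)^{1-q/2}.
\end{equation}
Also, $n_k/2\le Tm_k\le n_k$, $\beta(n)\ge1/n$ and $\omega_j2^{-j}\le\sum_k\pi_k/n_k$. Hence
\begin{equation}\label{eq:L3}
  L_T(3)=\sum_j\omega_j(\omega_j2^{-j})^{1/2}\le\min(B_T,\eta_T/T)^{1/2}.
\end{equation}
We shall repeatedly use the algebraic identity
\begin{equation}\label{eq:identity}
  \chi_k^2=\frac{S_k^2}k+\frac{(S_T-S_k)^2}{T-k}-\frac{S_T^2}T .
\end{equation}
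The first lemma is a form of the mean calculations in \citet{hh2012} and \citet{df2016}.

\begin{lemma}\label{lem:mean}
Let $\Gamma(n)=\sum_{h\ge1}(h\wedge n)\Cov(e_0,e_h)$ and
\[
  f(k)=\frac{\Gamma(k)}k+\frac{\Gamma(T-k)}{T-k}-\frac{\Gamma(T)}T .
\]
Then $\E\chi_k^2=\sigma^2-2f(k)$, $|f(k)|\le C\beta(n_k)\le C$ and
$\|\E\hat V\|\le CyB_T$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:identity} and $\E S_n^2=n\sigma^2-2\Gamma(n)$. The
function $\beta$ is nonincreasing and $\beta(n)\ge n^{1-b}$. So \ref{K1} gives
$|\Gamma(n)|/n\le C\beta(n)$, and the second claim follows. Since $n\beta(n)$ increases,
$m_k\beta(n_k)\le\beta(T)\le B_T$. Therefore $m_k|\E(\chi_k^2-H)|\le CB_T$.
\end{proof}

The next lemma takes the place of a fourth moment bound. For $x\ge0$ and $y>0$, let
$\psi_y(x)=\min(x^2,yx)$. This function is increasing, and it satisfies
$\psi_y(Cx)\le C^2\psi_y(x)$ for $C\ge1$ and $\psi_y(x+x')\le4\psi_y(x)+4\psi_y(x')$.

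\begin{lemma}\label{lem:key}
Let $\epsilon_0=\min(1,q-2)$. For all $y>0$, $M\ge1$ and probability vectors $\pi$,
\[
  \E\psi_y\Big(\sum_k\pi_k(\chi_k^2-M)_+\Big)\le C\left(M^{-\epsilon_0}+y^{2-q/2}L_T\right).
\]
\end{lemma}

\begin{proof}
If a variable $\zeta$ obeys the tail bound \eqref{eq:FN}, then for $v,M'>0$,
\begin{equation}\label{eq:single}
  \E\psi_y\big(v(\zeta-M')_+\big)
  \le\int_0^\infty2(x\wedge y)\Prob\Big(\zeta>M'+\frac xv\Big)dx
  \le C\Big(\frac{v^2}{M'}+y^{2-q/2}v^{q/2}n^{1-q/2}\Big).
\end{equation}
By \eqref{eq:identity},
\begin{equation}\label{eq:chibound}
  \chi_k^2\le S_k^2/k+8S_T^{*2}/T,\qquad k\le T/2 .
\end{equation}
Time reversal preserves the assumptions and exchanges $\chi_k^2$ and $\chi_{T-k}^2$, so it
suffices to treat the terms with $k\le T/2$. The contribution of
$(8S_T^{*2}/T-M/2)_+$ is bounded as required by \eqref{eq:single} and \eqref{eq:holder}.
It remains to consider $R=\sum_{k\le T/2}\pi_k(S_k^2/k-M/2)_+$.

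\emph{Step 1: reduction to disjoint blocks.} Let $A_l$ be the largest absolute partial sum
of $\{e_t,t\in I_l\}$, and let $\zeta_l=2^{-l}A_l^2$. Then $\zeta_l$ obeys \eqref{eq:FN}
with $n=2^l$. For $k\in I_j$, the Cauchy--Schwarz inequality gives
\[
  \frac{S_k^2}k\le2\Big(\sum_{l\le j}2^{-(j-l)/2}\zeta_l^{1/2}\Big)^2
  \le C\sum_{l\le j}2^{-(j-l)/2}\zeta_l .
\]
For a small enough $c$, it follows that $R\le C\sum_l\xi_l$, where
\[
  \xi_l=v_l(\zeta_l-cM)_+,\qquad v_l=\sum_{j\ge l}2^{-(j-l)/2}\omega_j,\qquad
  \sum_lv_l\le C .
\]
Put
\[
  \lambda_l=v_l2^{l(2/q-1)}=\sum_{j\ge l}2^{-(j-l)(2/q-1/2)}\,\omega_j2^{j(2/q-1)} .
\]
Since $2/q>1/2$, Young's convolution inequality gives $\sum_l\lambda_l^{q/2}\le CL_T$.

\emph{Step 2: individual blocks.} Let $\bar\xi_l=\xi_l\wedge y$. Then
$\psi_y(\sum_l\xi_l)\le4(\sum_l\bar\xi_l)^2+4y\sum_l(\xi_l-y)_+$. Both $\bar\xi_l^2$ and
$y(\xi_l-y)_+$ are at most $\psi_y(\xi_l)$. Bounding the covariances of adjacent blocks by
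variances, we obtain
\[
  \E\psi_y(R)\le C\Big\{\Big(\sum_l\E\xi_l\Big)^2+\sum_l\E\psi_y(\xi_l)
  +\sum_l\sum_{j\le l-2}|\Cov(\bar\xi_j,\bar\xi_l)|\Big\}.
\]
By \eqref{eq:FN}, $\E\xi_l\le Cv_lM^{1-q/2}$, so the first term is at most $CM^{2-q}$. By
\eqref{eq:single}, the second is at most $C(M^{-1}+y^{2-q/2}L_T)$.

\emph{Step 3: distant blocks.} We have $A_l\le\sum_{t\in I_l}|e_t|$, and the weak $L^p$
quasi-norm is equivalent to a norm. Hence $Q_{A_l}(u)\le C2^lu^{-1/p}$ and
$Q_{\xi_l}(u)\le C\lambda_l2^{l(2-2/q)}u^{-2/p}$. Therefore
\[
  Q_{\bar\xi_l}(u)\le y^{1-q/4}Q_{\xi_l}(u)^{q/4}
  \le Cy^{1-q/4}\lambda_l^{q/4}2^{l(q-1)/2}u^{-q/(2p)} .
\]
For $j\le l-2$, the blocks $I_j$ and $I_l$ are at least $2^{l-2}$ apart. By \ref{K1},
$q<p$ and \eqref{eq:relations},
\begin{align*}
  |\Cov(\bar\xi_j,\bar\xi_l)|
  &\le Cy^{2-q/2}(\lambda_j\lambda_l)^{q/4}\,2^{(j+l)(q-1)/2}\,2^{-la(1-q/p)}\\
  &\le Cy^{2-q/2}\big(\lambda_j^{q/2}+\lambda_l^{q/2}\big)2^{-(l-j)(q-1)/2}.
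\end{align*}
The sum of these bounds over $j$ and $l$ is at most $Cy^{2-q/2}L_T$.
\end{proof}

Call $X=\sum_k\nu_k\chi_k^2$ a \emph{regular form} if its coefficients can be written as
$\nu=c_T\pi+\nu'$, where $|c_T|+\sum_k|\nu'_k|\le C$ and $\nu'_k=0$ unless $n_k\ge cT$. A
probability vector supported on $\{k:n_k\ge cT\}$ has $L_T\le CT^{1-q/2}$. Applying
Lemma~\ref{lem:key} to $\pi$ and to the normalization of $|\nu'|$, and using
\eqref{eq:holder}, we find for every regular form, $y>0$ and $M\ge1$ that
\begin{equation}\label{eq:regular}
  \E\psi_y\Big(\sum_k|\nu_k|(\chi_k^2-M)_+\Big)\le C\big(M^{-\epsilon_0}+y^{2-q/2}L_T\big),
  \qquad \E\psi_y(|X|)\le C\big(1+y^{2-q/2}L_T\big).
\end{equation}

Let $\chi^{\mathrm g}_k$ denote $\chi_k$ computed from i.i.d.\ standard normal errors. These
variables are standard normal, with correlations
$\rho_{kl}=g(k/T,l/T)/\sqrt{m_km_l}$.

\begin{lemma}\label{lem:biv}
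For every bounded continuous $F$ on $\mathbb R^2$,
$\E F(\chi_k,\chi_l)-\E F(\sigma\chi^{\mathrm g}_k,\sigma\chi^{\mathrm g}_l)\to0$ as
$n_k\wedge n_l\to\infty$. The convergence is uniform in $T$ and in the laws satisfying
\ref{A1} and \ref{A2} with a given $K$.
\end{lemma}

\begin{proof}
It suffices to consider sequences of laws and indices along which $k\le l$,
$\sigma\to\sigma_*$, and $l-k$ is bounded or tends to infinity.

Along such a sequence, $S_n/\sqrt n$ converges weakly to N$(0,\sigma_*^2)$ whenever
$n\to\infty$. To see this, take $d=\lfloor n^{1/8}\rfloor$ blocks of length
$\lfloor n/d\rfloor-\lfloor\sqrt n\rfloor$ separated by gaps of length
$\lfloor\sqrt n\rfloor$. By \ref{K1}, the sum of the omitted terms has variance
$O(d\sqrt n)=o(n)$, and the joint characteristic function of the block sums differs from
the product of the marginal ones by $O(dn^{-a/2})=o(1)$. Lyapunov's theorem applies to
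independent copies of the blocks, by the moment bound in \ref{K2} and the uniform
relation $\E S_n^2/n=\sigma^2+O(\beta(n))$.

Now $\chi_k$ and $\chi_l$ are linear combinations of the sums over $(0,k]$, $(k,l]$ and
$(l,T]$, each divided by the square root of its length. The coefficient vectors have unit
length and may be assumed to converge. If $l-k$ is bounded, the middle sum contributes
$o_{\Prob}(1)$. Every interval whose length $n$ tends to infinity gives an asymptotically
N$(0,\sigma_*^2)$ variable. These variables are asymptotically independent, as one sees
by deleting the first $\lfloor\sqrt n\rfloor$ terms of each interval and using \ref{A2}.
Thus $(\chi_k,\chi_l)$ and $(\sigma\chi^{\mathrm g}_k,\sigma\chi^{\mathrm g}_l)$ have the
same weak limit.
\end{proof}

\begin{lemma}\label{lem:clt}
Suppose that $\Lambda_T\to0$.
\begin{enumerate}[label=(\alph*)]
\item Let $X_i$ be the value of a regular form in panel $i$. Then, for all real $u$,
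\[
  \E\exp\Big(\frac{\mathrm iu}{\sqrt N}\sum_i(X_i-\E X_i)\Big)
  -\exp\Big(-u^2\bar\kappa_N^2\sum_{k,l}\nu_k\nu_l\rho_{kl}^2\Big)\to0 .
\]
\item The process $U_T=\sqrt N(z-\E z)$ is asymptotically tight in $\ell^\infty[0,1]$, and
  $U_T/\bar\kappa_N$ converges weakly to $U$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $X_i=X_i^M+R_i$ with $X_i^M=\sum_k\nu_k(\chi_{i,k}^2\wedge M)$. Splitting $R_i$
according to whether $|R_i|\le y$, we get
\[
  \E\Big|\frac1{\sqrt N}\sum_i(R_i-\E R_i)\Big|
  \le\max_i\{\E\psi_y(|R_i|)\}^{1/2}+2\max_i\E\psi_y(|R_i|).
\]
By \eqref{eq:regular}, this tends to zero when first $\min(N,T)\to\infty$ and then
$M\to\infty$.

For fixed $M$, the $X_i^M$ are independent and uniformly bounded. The characteristic
function of $N^{-1/2}\sum_i(X_i^M-\E X_i^M)$ therefore differs by $o(1)$ from that of a
centered normal law with variance
\[
  \frac1N\sum_i\sum_{k,l}\nu_k\nu_l\Cov(\chi_{i,k}^2\wedge M,\chi_{i,l}^2\wedge M).
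\]
Since $L_T\to0$, \eqref{eq:holder} shows that $\sum_{k:n_k\le n}|\nu_k|\to0$ for each fixed
$n$. By Lemma~\ref{lem:biv}, replacing $\chi_{i,k}$ by $\sigma_i\chi_k^{\mathrm g}$ changes
the variance by $o(1)$. As $M\to\infty$, the Gaussian covariances tend to
$2\sigma_i^4\rho_{kl}^2$ uniformly in $i$, $k$, $l$ and $T$. This proves (a).

(b) Let $\Lambda^0=y^{2-q/2}T^{1-q/2}$, which tends to zero by \eqref{eq:holder}. Let
$F_i=(Z_i^2\wedge y)/y$. Since $\|Z\|^2\le4S_T^{*2}/T$, \eqref{eq:FN} gives
\[
  \E\Big\|U_T-\sum_i(F_i-\E F_i)\Big\|\le2y\max_i\E(\|Z_i\|^2-y)_+\le C(y^{-1}+\Lambda^0)\to0 .
\]
It also gives $\sum_i\Prob(\|F_i\|>\epsilon)\le C_\epsilon(y^{-1}+\Lambda^0)\to0$ and, for
$v>0$,
\begin{equation}\label{eq:trunc}
  \E\big(vS_n^{*2}/n\wedge y\big)^2\le C\big(v^2+y^{2-q/2}v^{q/2}n^{1-q/2}\big).
\end{equation}
In particular, $\E(\|Z\|^2\wedge y)^2\le C$.

Let $A=\{s:k\le\lfloor Ts\rfloor\le k+n\}$ with $1\le n\le T$, and let $\Omega$ be the
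oscillation of $Z$ on $A$. Then $\Omega\le2T^{-1/2}S'+nT^{-3/2}S_T^*$, where $S'$ has the
law of $S_n^*$. By \eqref{eq:trunc},
\[
  \E(\Omega^2\wedge y)^2\le C\{(n/T)^2+(n/T)\Lambda^0\}\le Cn/T .
\]
The squared oscillation of $Z^2\wedge y$ on $A$ is at most
$4(\|Z\|^2\wedge y)(\Omega^2\wedge y)$. The Cauchy--Schwarz inequality now yields
\[
  \sum_i\E\sup_{s,t\in A}(F_i(s)-F_i(t))^2\le C(n/T)^{1/2},
\]
which also holds for $n=0$. This verifies the second condition of \ref{K3}. The third
follows by dividing $\{0,\dots,T\}$ into runs of at most $n+1$ integers, where
$n=\lfloor c\epsilon^4T\rfloor$. Hence $U_T$ is asymptotically tight. Its
finite-dimensional limits follow from (a), on passing to subsequences along which
$\bar\kappa_N$ converges.
\end{proof}

The last two lemmas concern the process \eqref{eq:burst}. We call the path
$t\mapsto\ell^{a/p}\II(u\le t<u+\ell)$ the \emph{burst} $(u,\ell)$, and we say that it is
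\emph{active} if $J_{u,\ell}\ne0$. Its \emph{mass} is $\ell^{1+a/p}$.

\begin{lemma}\label{lem:example}
Independent copies of $e^\circ$ satisfy \ref{A1}--\ref{A3}. The autocovariances of
$e^\circ$ are positive, and $\Cov(e_0^\circ,e_h^\circ)\sim h^{-b}/\{b(b+1)\}$ as
$h\to\infty$.
\end{lemma}

\begin{proof}
The summands in \eqref{eq:burst} are independent and centered. The series converges in
$L^2$ and defines a stationary process, with
$\Cov(e_0^\circ,e_h^\circ)=\sum_\ell(\ell-h)_+\ell^{-b-2}$ for $h\ge0$. This gives
\ref{A3} and the claims on the autocovariances.

Let $x\ge1$. An active burst of length $\ell>x^{p/a}$ covers time $0$ with probability at
most $Cx^{-p}$. By Rosenthal's inequality, the contribution of the shorter bursts to
$e_0^\circ$ has absolute moment of order $2p$ at most
$C(1+\sum_{\ell\le x^{p/a}}\ell^{a-1})\le Cx^p$. Markov's inequality gives \ref{A1}.

If all bursts covering both $0$ and $k$ are deleted, the parts of the path up to time $0$
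and from time $k$ on become independent. The deletion changes the path with probability at
most $\sum_{\ell>k}\ell^{-a-1}\le Ck^{-a}$. This gives \ref{A2}.
\end{proof}

For a path $v$, write $X[v]$ for the value of the quadratic form $X$ when the errors equal
$v$. If $v$ is a burst of mass $x$ contained in $[1,k]$, then \eqref{eq:identity} gives
\begin{equation}\label{eq:burstvalue}
  \chi_k^2[v]=x^2\left(\frac1k-\frac1T\right).
\end{equation}

\begin{lemma}\label{lem:nec}
Let the error sequences be independent copies of $e^\circ$. Let $X$ be a regular form for
which $N^{-1/2}\sum_iX_i$ has a centered, possibly degenerate, normal limit.
\begin{enumerate}[label=(\alph*)]
\item $y\E X=o(1+\Lambda_T)$.
\item Fix $\epsilon>0$, and let $\mathcal I$ be the set of bursts $v$ contained in $[1,T]$
  with $X[v]\ge\epsilon y$. Then $N\sum_{(u,\ell)\in\mathcal I}\ell^{-a-2}\to0$.
\end{enumerate}
\end{lemma}

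\begin{proof}
(a) For fixed $M\ge1$,
\[
  y|\E X|\le y\,|\E[X\II(|X|\le y)]|+MN\Prob(|X|>y)+M^{-1}\E\psi_{My}(|X|).
\]
The first two terms tend to zero by \ref{K4}. By \eqref{eq:regular}, the third is at most
$CM^{1-q/2}(1+\Lambda_T)$. Divide by $1+\Lambda_T$, take the upper limit and let
$M\to\infty$.

(b) Order the finite set $\mathcal I$, and condition on the event that a given $v$ is its
first active element. Then $e^\circ=e'\pm v$, where the sign is symmetric and independent
of $e'$. The path $e'$ is distributed as \eqref{eq:burst} with some summands deleted.
Deleting summands reduces the variance of each $\chi_k$, so $\E|X[e']|\le C$. For large
$N$, therefore, $X[e']\ge-\epsilon y/2$ with probability at least $1/2$. On this event,
\[
  X[e'+v]+X[e'-v]=2X[e']+2X[v]\ge\epsilon y,
\]
so at least one of the two signs gives $X\ge\epsilon y/2$. Summing over $v$, we obtain
\[
  \Prob(X\ge\epsilon y/2)\ge\frac14\Big\{1-\exp\Big(-\sum_{(u,\ell)\in\mathcal I}\ell^{-a-2}\Big)\Big\}.
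\]
The left side is $o(1/N)$ by \ref{K4}.
\end{proof}

Part (b) will be combined with the elementary bound
\begin{equation}\label{eq:count}
  \sum_{\ell(x)\le\ell\le2\ell(x)}\ell^{-a-2}\ge cx^{-r},\qquad
  \ell(x)=x^{p/(p+a)},\quad x\ge1 .
\end{equation}
A burst has mass at least $x$ exactly when its length is at least $\ell(x)$.

\subsection*{Proofs of the main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{(i) implies (ii).} By Lemma~\ref{lem:mean}, $\|\E\hat V\|\to0$. For $s\in(0,1)$,
$\hat V(s)$ is the normalized sum of the regular form
$m(s_T)(\chi^2_{\lfloor Ts\rfloor}-H)$. If $\nu^s$ denotes the coefficient vector of this
form, then
\[
  \sum_{k,l}\nu_k^s\nu_l^t\rho_{kl}^2\to g^2(s,t)-h(s)m(t)-h(t)m(s)+Dm(s)m(t).
\]
Lemma~\ref{lem:clt}(a) and the Cram\'er--Wold device give the finite-dimensional
convergence of $\hat V/\bar\kappa_N$ to $G$. Furthermore,
\[
  \hat V(s)-\E\hat V(s)=U_T(s)-m(s_T)\frac1{\sqrt N}\sum_i(H_i-\E H_i),
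\]
and both terms are asymptotically tight by Lemma~\ref{lem:clt}. This proves weak
convergence in $\ell^\infty[0,1]$, and hence in $\mathcal D[0,1]$.

\emph{(ii) implies (iii).} This follows from Lemma~\ref{lem:example}.

\emph{(iii) implies (i).} We show that
\begin{equation}\label{eq:two}
  yB_T=o(1+\Lambda_T)\qquad\text{and, if $r<3$,}\qquad\Lambda_T\le o(1)+CyB_T .
\end{equation}
For $r\ge3$, \eqref{eq:L3} gives $\Lambda_T\le(yB_T)^{1/2}$. In either case it then follows
that $yB_T=o(1+yB_T)$. Hence $yB_T\to0$, and so $\Lambda_T\to0$.

By Lemma~\ref{lem:example}, $\Gamma(n)/n$ is nonincreasing and at least $c\beta(n)$.
Consequently, $c\beta(n_k)\le f(k)\le C\beta(n_k)$. The function $\beta$ is regularly
varying with the negative index $-\min(1,b-1)$. We can therefore fix $s_0\in(3/4,1)$ such
that $k_1=\lfloor T/2\rfloor$ and $k_2=\lfloor Ts_0\rfloor$ satisfy $f(k_2)\ge2f(k_1)$ for
large $T$. Consider the regular forms
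\[
  X=2\chi_{k_1}^2-\chi_{k_2}^2-H,\qquad X'=\chi_{k_1}^2-2\chi_{k_2}^2+H .
\]
Both are linear combinations of $\chi_{k_1}^2-H$ and $\chi_{k_2}^2-H$, so
Lemma~\ref{lem:nec} applies to them by (iii). Since
\[
  \E X=2f(k_2)-4f(k_1)+2\sum_k\pi_kf(k)\ge cB_T,
\]
Lemma~\ref{lem:nec}(a) gives the first relation in \eqref{eq:two}.

Now let $q=r<3$. Let $\omega'_j$ be the part of $\omega_j$ that comes from indices
$k\le T/2$. For each $j$ with $\omega'_j>0$, put $x_j=(y2^j/\omega'_j)^{1/2}\ge1$ and
\[
  \Lambda'_j=y^{2-r/2}(\omega'_j)^{r/2}2^{j(1-r/2)}=N2^jx_j^{-r}=y\,\omega'_j\,x_j^{2-r}.
\]
Suppose first that $\ell(x_j)\le2^j/8$. Consider the bursts $v=(u,\ell)$ with
$2^j/8<u\le2^j/4$ and $\ell(x_j)\le\ell\le2\ell(x_j)$. They have mass at least $x_j$ and
lie in $[1,2^{j-1}]\subset[1,k_1]$. By \eqref{eq:burstvalue} and $k_2\ge2T/3$, we have
$\chi^2_{k_1}[v]\ge2\chi^2_{k_2}[v]$, and so
\[
  X'[v]\ge H[v]\ge\omega'_jx_j^2/2^{j+1}=y/2 .
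\]
These sets of bursts are disjoint for different $j$. By \eqref{eq:count}, the sum of
$\ell^{-a-2}$ over the $j$th set is at least $c2^jx_j^{-r}$. Lemma~\ref{lem:nec}(b) shows
that the sum of $\Lambda'_j$ over all such $j$ tends to zero.

For the remaining $j$ we have $x_j>c2^{j(1+a/p)}$. By \eqref{eq:relations},
\[
  \Lambda'_j\le Cy\,\omega'_j2^{j(1-b)}\le Cy\,\omega'_j\beta(2^j),
\]
and the sum of these terms is at most $CyB_T$.

The law of $e^\circ$ is invariant under time reversal. The same argument, with $T-k_1$ and
$T-k_2$ in place of $k_1$ and $k_2$, therefore applies to
$\omega''_j=\omega_j-\omega'_j$. Convergence of $\hat V$ at the corresponding points
follows from (iii) because $G$ is continuous. Finally,
$\omega_j^{r/2}\le C\{(\omega'_j)^{r/2}+(\omega''_j)^{r/2}\}$, which completes the proof
of \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:three} and \ref{cor:weights}]
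If $r\ge3$, then $b>2$ by \eqref{eq:relations}. Hence $\beta(n)\asymp1/n$ and
$B_T\asymp\eta_T/T$. By \eqref{eq:L3}, the second part of condition (i) follows from the
first. Since $\eta_T\ge4$, the first part is equivalent to \eqref{eq:PR}. This proves
Corollary~\ref{cor:three}. It also proves Corollary~\ref{cor:weights} for $r\ge3$, because
$\eta_T\asymp\log T$ for $w_k=m_k^{-2}$ and $\eta_T\asymp1$ for the other two choices.

All three choices satisfy $\omega_j\le C2^j/T$. Together with \eqref{eq:holder}, this
gives $L_T(q)\asymp T^{1-q/2}$ for $2<q<4$. As $n\beta(n)$ increases, it also gives
$B_T\le C\beta(T)\log T$. For $r<3$, the condition $\Lambda_T\to0$ is thus equivalent to
$N=o(T^\gamma)$. It implies $yB_T\to0$, since $\gamma<\min\{2,2(b-1)\}$ in this case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Under the tail condition, \ref{A1}--\ref{A3} hold with $p=3$ and any $a>3$, and
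\eqref{eq:FN} holds with $q=3$ by \ref{K2}. Apart from \eqref{eq:FN}, the restriction
$q\le r$ was used only in Step~3 of Lemma~\ref{lem:key}, where the covariances now vanish.
So Lemmas~\ref{lem:key} and \ref{lem:clt} hold with $q=3$. Here $\E\hat V=0$, and
$\Lambda_T\to0$ by \eqref{eq:PR} and \eqref{eq:L3}. Convergence follows as in
Theorem~\ref{thm:main}.

Conversely, let $P_x=\Prob(|e_{1,1}|>x)$ and suppose that $x^3P_x\to\infty$ along a
sequence $x\to\infty$. Choose $N\sim P_x^{-2/3}$ and a multiple of four
$T\sim x^2P_x^{1/3}$. Then $N,T\to\infty$ and
\[
  \frac{x^2}T\sim y,\qquad\frac yT\sim(x^3P_x)^{-2/3}\to0,\qquad
  NTP_x\sim(x^3P_x)^{2/3}\to\infty,\qquad TP_x\to0,
\]
the last because the variance is finite. Let $X=\chi_{T/2}^2-\chi_{3T/4}^2$. Whatever the
weights, $N^{-1/2}\sum_iX_i=4\hat V(1/2)-\frac{16}3\hat V(3/4)$.

For $t\le T/2$, write $\chi_{T/2}=e_t/\sqrt T+R_t$ and $\chi_{3T/4}=e_t/\sqrt{3T}+R'_t$.
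The pair $(R_t,R'_t)$ is independent of $e_t$ and has bounded second moments. For a large
fixed $M$, the events $E_t=\{|e_t|>x,\ |R_t|+|R'_t|\le M\}$ therefore satisfy
$\Prob(E_t)\ge P_x/2$. Also, $\Prob(E_t\cap E_u)\le P_x^2$ for $t\ne u$. On $E_t$ we have
$X\ge y/2$ once $x$ is large. Bonferroni's inequality gives
$\Prob(X\ge y/2)\ge TP_x/8$ for large $x$. Hence $N\Prob(X\ge y/2)\to\infty$, and
\ref{K4} rules out convergence to $G$. Ordinary least squares weights satisfy
\eqref{eq:PR} along this sequence, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
Let a superscript $0$ mark quantities computed from the errors alone. Then
$Z_i(s)=Z_i^0(s)-\sqrt T\delta_ig(s_T,\theta_T)$. With $W=\sum_i\delta_iZ_i^0$,
\begin{equation}\label{eq:altdec}
  \sqrt Nz(s)=\sqrt Nz^0(s)+d_Tg^2(s_T,\theta_T)-2\sqrt{T/N}\,g(s_T,\theta_T)W(s).
\end{equation}
Let $2<q'<q$. By Rosenthal's inequality and \ref{K2}, a sum of $n$ consecutive terms of
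the sequence $\sum_i\delta_ie_{i,t}$ has absolute moment of order $q'$ at most
$C(n\sum_i\delta_i^2)^{q'/2}$. By \ref{K5},
$\sqrt{T/N}\,\|W\|=O_{\Prob}(d_T^{1/2}N^{-1/4})$. Since $g(k/T,\theta_T)\le m_k$, the last
term of \eqref{eq:altdec} contributes at most this order to $\sqrt N\hat\sigma^2$ as well.
Thus $\|\hat V-\hat V^0-d_T\Phi\|=o_{\Prob}(1+d_T)$. Both claims follow from
Theorem~\ref{thm:main} applied to $\hat V^0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kappa}]
For the statements on $\hat\kappa$ we use only that $\Lambda_T\to0$ for some $q\in(2,4)$
with $q\le r$. Define $\ddot\omega_j$ from $\ddot\pi$ as $\omega_j$ was defined from $\pi$,
and let $\bar n^2=\sum_j4^j\omega_j$. By Markov's inequality,
$\sum_{2^j\le2\bar n}\omega_j\ge3/4$. So \eqref{eq:holder} gives
$\bar n^{1-q/2}\le CL_T$, and in particular $\bar n\to\infty$. Since $\ddot\pi_k$ is
proportional to $\pi_km_k^2$, we have $\ddot\omega_j\le\min(1,C4^j/\bar n^2)$. Hence
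$\ddot\omega_j\to0$ for each fixed $j$, and
\begin{equation}\label{eq:ddot}
  \sum_j2^{j(1-q/2)}\ddot\omega_j^{q/4}
  \le C\bar n^{-q/2}\sum_{2^j\le\bar n}2^j+\sum_{2^j>\bar n}2^{j(1-q/2)}
  \le C\bar n^{1-q/2}\le CL_T .
\end{equation}

Under $H_0$, write $3\hat\kappa^2=N^{-1}\sum_i(X_i^M+R_i)$, where
$X_i^M=\sum_k\ddot\pi_k(\chi_{i,k}^4\wedge M)$. The average of the $X_i^M$ has variance at
most $M^2/N$. By Lemma~\ref{lem:biv}, its mean differs from $3\bar\kappa_N^2$ by an amount
that vanishes when first $\min(N,T)\to\infty$ and then $M\to\infty$.

For the remainder, let $\Xi_j=\max\{\chi_k^2:n_k\in I_j\}$ whenever this set is nonempty.
By \eqref{eq:chibound} and time reversal, $\Xi_j$ obeys \eqref{eq:FN} with $n=2^j$. Since
$R\le\sum_j\ddot\omega_j(\Xi_j^2-M)_+$ and $x\mapsto x\wedge N$ is subadditive,
\eqref{eq:ddot} gives
\[
  \E(R\wedge N)\le\sum_{j:\,\ddot\omega_j>0}\int_0^N\Prob\Big(\Xi_j^2>M+\frac x{\ddot\omega_j}\Big)dx
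  \le C\big(M^{-1/2}+\Lambda_T\big).
\]
The same bound holds for $\E(1\wedge N^{-1}\sum_iR_i)$. Hence
$\hat\kappa^2-\bar\kappa_N^2\toP0$.

Under the alternative, each $\chi_{i,k}$ is shifted by at most $\sqrt T|\delta_i|$. The
quantity $(3\hat\kappa^2)^{1/4}$ is the $L^4$ norm of $(\chi_{i,k})$ with respect to the
probability weights $\ddot\pi_k/N$. By Minkowski's inequality it changes by at most
$(T^2N^{-1}\sum_i\delta_i^4)^{1/4}=o(d_T^{1/2})$. Thus
$\hat\kappa=\bar\kappa_N+o_{\Prob}(1+d_T)$. The remaining claims follow from
Theorems~\ref{thm:main} and \ref{thm:alt}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intercept}]
If $r<4$, let $q=r$. Otherwise choose $q\in(2,4)$ with $(2q-4)/(4-q)\ge2(b-1)$. We use the
lemmas with $w_k=1$, so that $\Lambda_T\asymp y^{2-q/2}T^{1-q/2}$. Put
$\mathcal B=yT^{1-b}$. If $r\ge4$, our choice of $q$ gives
$\Lambda_T\le C\mathcal B^{2-q/2}$. In both cases, (i) is equivalent to $\mathcal B\to0$
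together with $\Lambda_T\to0$.

For $s=k/T$, the formula in Lemma~\ref{lem:mean} can be rearranged as
\begin{equation}\label{eq:expansion}
  \E Z^2(s)=\sigma^2m(s)-\frac{2\Gamma(T)}T\,(1-m(s))+2\phi_T(s),
\end{equation}
where
\[
  \phi_T(s)=\frac{(1-s)\{\Gamma(T)-\Gamma(k)\}+s\{\Gamma(T)-\Gamma(T-k)\}}T .
\]
Since $\Gamma(n+1)-\Gamma(n)=\sum_{h>n}\Cov(e_0,e_h)=O(n^{1-b})$, we have
$\phi_T(s_T)=O(T^{1-b})$ uniformly in $s\in\mathcal T$ and in the panel.

Let $\Pi_T$ be the linear map that sends a function to its least squares fit on $1$ and
$m$ over the grid points in $\mathcal T$, evaluated at $s_T$. Then
$\tilde V=\sqrt N(z-\Pi_Tz)$. The maps $\Pi_T$ are uniformly bounded in the supremum norm,
and $\Pi_Tx_T\to\Pi x$ uniformly whenever $x_T\to x$ uniformly with $x$ continuous.

\emph{(i) implies (ii).} The first two terms of \eqref{eq:expansion} are fitted exactly, so
$\|\E\tilde V\|\le C\mathcal B\to0$. Also, $\tilde V-\E\tilde V=U_T-\Pi_TU_T$. Now apply
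Lemma~\ref{lem:clt}(b) and the extended continuous mapping theorem.

\emph{(ii) implies (iii).} This follows from Lemma~\ref{lem:example}.

\emph{(iii) implies (i).} By Lemma~\ref{lem:example}, $T^{b-1}\phi_T(s_T)\to c\phi(s)$
uniformly on $\mathcal T$, where $c>0$ and
\[
  \phi(s)=(1-s)\int_s^1u^{1-b}du+s\int_{1-s}^1u^{1-b}du .
\]
The function $\phi$ is analytic on $(0,1)$, and $\phi'(s)\to-\infty$ as $s\downarrow0$. It
therefore agrees with no polynomial on $\mathcal T$, and $(\phi-\Pi\phi)(s_1)\ne0$ for some
$s_1\in\mathcal T$. The variable $\tilde V(s_1)$ is the normalized sum of a regular form
$X$ with $|\E X|\ge cT^{1-b}$ for large $T$. By Lemma~\ref{lem:nec}(a),
\begin{equation}\label{eq:Bsmall}
  \mathcal B=o(1+\Lambda_T).
\end{equation}
If $r\ge4$, then $\Lambda_T\le C\mathcal B^{2-q/2}\le C(1+\mathcal B)$, and (i) follows.

Let $r<4$. Fix $s_2\in(\tau_0,1/2)$, and put $k=\lfloor Ts_2\rfloor$ and
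$X'=\chi_k^2-\chi_{T-k}^2$. The normalized sum of this regular form is
$\{\tilde V(k/T)-\tilde V(1-k/T)\}/m_k$, so Lemma~\ref{lem:nec} applies. Let
$x=(yT)^{1/2}$, so that $\Lambda_T\asymp NTx^{-r}=yx^{2-r}$. By \eqref{eq:burstvalue},
$X'[v]\ge cy$ for every burst $v$ in $[1,k]$ with mass at least $x$.

If $\ell(x)\le k/4$, these include all bursts with $1\le u\le k/2$ and
$\ell(x)\le\ell\le2\ell(x)$. By Lemma~\ref{lem:nec}(b) and \eqref{eq:count},
$\Lambda_T\to0$ along such $(N,T)$. If $\ell(x)>k/4$, then $x>cT^{1+a/p}$, and
\eqref{eq:relations} gives $\Lambda_T\le C\mathcal B$. Hence
$\Lambda_T\le o(1)+C\mathcal B$. Together with \eqref{eq:Bsmall}, this gives (i).

\emph{The remaining claims.} Applying the map $x\mapsto x-\Pi_Tx$ to \eqref{eq:altdec}
gives $\|\tilde V-\tilde V^0-d_T\tilde\Phi\|=o_{\Prob}(1+d_T)$. The statements on
$\hat\kappa$ in Theorem~\ref{thm:kappa} were proved using only $\Lambda_T\to0$. Finally, on
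some subinterval of $\mathcal T$, the function $g^2(s,\theta)$ is a positive multiple of
$s^2$ or of $(1-s)^2$. Neither polynomial is a linear combination of $1$ and $m$, so
$\tilde\Phi\not\equiv0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Dhaene and Jochmans(2015)]{dj2015}
Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect
models. \emph{Review of Economic Studies} 82, 991--1030.

\bibitem[Doukhan et~al.(1994)]{dmr1994}
Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for
strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 63--82.

\bibitem[D\"urre and Fried(2016)]{df2016}
D\"urre, A. and Fried, R. (2016). Robust change-point detection in panel data.
arXiv:1611.02571.

\bibitem[Horv\'ath and Hu\v{s}kov\'a(2012)]{hh2012}
Horv\'ath, L. and Hu\v{s}kov\'a, M. (2012). Change-point detection in panel data.
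\emph{Journal of Time Series Analysis} 33, 631--648.

\bibitem[Horv\'ath et~al.(2022)]{hlrz2022}
Horv\'ath, L., Liu, Z., Rice, G. and Zhao, Y. (2022). Detecting common breaks in the
means of high dimensional cross-dependent panels. \emph{The Econometrics Journal} 25,
362--383.

\bibitem[Kallenberg(2002)]{kallenberg2002}
Kallenberg, O. (2002). \emph{Foundations of Modern Probability}, 2nd edn. Springer.

\bibitem[Li et~al.(2019)]{li2019}
Li, J., Xu, M., Zhong, P.-S. and Li, L. (2019). Change point detection in the mean of
high-dimensional time series data under dependence. arXiv:1903.07006.

\bibitem[Li et~al.(2023)]{lcwy2023}
Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in
high-dimensional data with heavy tails. arXiv:2305.18987.

\bibitem[Mikosch et~al.(2002)]{mrrs2002}
Mikosch, T., Resnick, S., Rootz\'en, H. and Stegeman, A. (2002). Is network traffic
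approximated by stable L\'evy motion or fractional Brownian motion?
\emph{Annals of Applied Probability} 12, 23--68.

\bibitem[M\'oricz(1976)]{moricz1976}
M\'oricz, F. (1976). Moment inequalities and the strong laws of large numbers.
\emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete} 35, 299--314.

\bibitem[Pretorius and Roodt(2025)]{pr2025}
Pretorius, C. and Roodt, H. (2025). A weighted regression approach to break-point
detection in panel data. arXiv preprint, October 2025.

\bibitem[Rio(1993)]{rio1993}
Rio, E. (1993). Covariance inequalities for strongly mixing processes.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 29, 587--597.

\bibitem[Rio(2017)]{rio2017}
Rio, E. (2017). \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer.

\bibitem[van der Vaart and Wellner(1996)]{vw1996}
van der Vaart, A.~W. and Wellner, J.~A. (1996). \emph{Weak Convergence and Empirical
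Processes}. Springer.

\bibitem[Wang et~al.(2022)]{wzvs2022}
Wang, R., Zhu, C., Volgushev, S. and Shao, X. (2022). Inference for change points in
high-dimensional data via self-normalization. \emph{Annals of Statistics} 50, 781--806.

\bibitem[Wang et~al.(2026)]{wzlf2026}
Wang, X., Zhou, L., Liu, J. and Feng, L. (2026). High-dimensional change point analysis
for temporally dependent data. arXiv:2607.20828.

\end{thebibliography}
\end{document}
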